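# The Worst-Case Batch Size of a Second-Order Subsampling Line Search Is Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsampling line search uses one batch of data both to compute a direction and to decide how far to move along it. In nonconvex optimization the direction may be the leftmost eigenvector of the sampled Hessian. We show that this vector can identify the batch that produced it, so that the line search accepts steps that increase the true objective.

We study the method ALAS of Bergou, Diouane, Kunc, Kungurtsev and Royer in dimension $n\ge2$, with uniform batches of constant size. The components are bounded and have bounded gradients and Hessians. Their Hessians are Lipschitz, with a constant above a threshold set by the line-search parameters. For small $\epsilon$, the batch size needed to reach second-order stationarity in $O(\epsilon^{-3/2})$ expected iterations is at least of order $\epsilon^{-2}+n/\ln n$ and at most of order $\epsilon^{-2}+n$. Below a constant multiple of $n/\ln n$, the method can take $\exp(\Omega(\epsilon^{-3/2}))$ iterations even though its gradient estimates are exact. This contradicts the sample size theorem stated for ALAS. The cause is the exactness of the eigenvector: with a randomized approximation in its place, batches of order $\epsilon^{-2}+\epsilon^{-1}\ln^3 n$ suffice.

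## 1 Introduction

We consider the nonconvex finite-sum problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

A *batch* is a list $\mathcal S=(i_1,\dots,i_b)$ of indices drawn independently and uniformly from $\{1,\dots,N\}$. Its *support* is the set of indices that occur in it, and its *model* is

$$\hat f(x;\mathcal S):=\frac1b\sum_{l=1}^b f_{i_l}(x).$$

We ask how large $b$ must be when a second-order method takes both its direction and its step length from the same model.

For many subsampled second-order methods, the dimension enters the batch size only through a logarithm. Those methods test their steps on exact function values [22, 23], or set their steps from known Lipschitz constants [15, 20]. Line searches with inexact values are commonly analyzed by assuming that the estimates are accurate at the trial point [17]. Stochastic trust-region methods with common random numbers are studied in [12, 13]. Dzahini, Shashaani and Cartis [9] allow one sample to build and test a step by proving uniform accuracy bounds, and they leave the extension to line searches open.

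The closest work is that of Bergou et al. [4]. Their method, ALAS, is a subsampled version of the line search of Royer and Wright [18], and it uses a single batch per iteration. They state an $O(\epsilon^{-3/2})$ bound on the expected number of iterations. Under uniform sampling they require $b$ to be of order at least $\epsilon^{-3}$ and also close to $N$, and they raise the question of tightening such requirements. Given the regularity constants, their conditions do not involve $n$. Lower bounds on the total number of oracle calls, with or without reuse of samples [2, 8], do not answer this question about one batch.

We determine the batch size of ALAS up to a factor $\ln n$, under the assumptions of Section 2 and for small $\epsilon$.

- **The dimension is an obstacle.** Suppose that the Lipschitz constant of the Hessians exceeds a threshold depending on the line-search parameters, and that $b\le cn/\ln n$. Then ALAS can fail for $\exp(c\epsilon^{-3/2})$ iterations on bounded components. On nonnegative unbounded components it can drive $f$ to $+\infty$ (Theorem 3.1). In particular, the theorem on uniform sampling in [4] does not hold as stated.
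- **Batches of order $\epsilon^{-2}+n$ suffice**, for every $N$ (Theorem 4.1(a)). The term $\epsilon^{-2}$ is necessary for the rate $\epsilon^{-3/2}$ (Proposition 3.1).
- **A less accurate direction needs exponentially fewer samples as a function of $n$.** With a randomized approximate eigenvector and the same line search, order $\epsilon^{-2}+\epsilon^{-1}\ln^3n$ suffices (Theorem 4.1(b)).

The lower bounds concern ALAS, not all algorithms.

Lowering the sampled losses at many separated points is an idea from stochastic convex optimization, due to Shalev-Shwartz et al. and to Feldman [10, 19]. It was developed for gradient descent in [1, 14]. There, the point that overfits is an empirical minimizer or the result of many gradient steps. Our new ingredients are an eigenvector that identifies its batch in nearly linear dimension, and a function that keeps the method trapped for every outcome of the sampling until a rare sequence of failures occurs. Prescribing derivatives along a trajectory is a standard device for slow examples [7]. Our randomized direction is the rank-one sketch of a matrix exponential used in online learning by Carmon et al. [6].

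Section 2 recalls the method. Section 3 proves the lower bounds, and Section 4 proves the upper bounds and compares them with earlier ones. Section 5 concludes, and the appendix contains the proofs of the technical lemmas. Norms are Euclidean or the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 The subsampling line-search method

Algorithm 1 restates ALAS with a constant batch size.

> **Algorithm 1 (ALAS [4]).** Given $x_0$, $\theta\in(0,1)$, $\eta>0$, $\epsilon>0$ and $b\ge1$, repeat for $k=0,1,\dots$
>
> 1. Draw a new batch $\mathcal S_k$. Set $\hat f_k=\hat f(\cdot;\mathcal S_k)$, $g_k=\nabla\hat f_k(x_k)$, $H_k=\nabla^2\hat f_k(x_k)$ and $\lambda_k=\lambda_{\min}(H_k)$.
> 2. *Curvature step.* If $\lambda_k<-\sqrt\epsilon$, set $d_k=|\lambda_k|u_k$, where $u_k$ is a unit eigenvector for $\lambda_k$ with $u_k^\top g_k\le0$.
> 3. *Newton-type step.* Otherwise set $d_k=-(H_k+\mu_kI)^{-1}g_k$, or $d_k=0$ if $g_k=0$. Here $\mu_k=0$ if $\lambda_k>\|g_k\|^{1/2}$, and $\mu_k=\|g_k\|^{1/2}+\sqrt\epsilon$ otherwise.
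> 4. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
> $$\hat f_k(x_k+\alpha d_k)\le\hat f_k(x_k)-\frac\eta6\alpha^3\|d_k\|^3.\tag{2}$$
> Set $x_{k+1}=x_k+\alpha_kd_k$.

**Assumption 2.1.** The function $f$ is bounded below by $f_{\rm low}$. There are constants $U,L_H\ge1$ such that each $f_i$ is $C^2$, satisfies $\|\nabla f_i\|\le U$ and $\|\nabla^2f_i\|\le U$ everywhere, and has an $L_H$-Lipschitz Hessian.

An instance consists of the components and a starting point. It is *normalized* if $U=1$ and $0\le f_i\le1$ for all $i$.

**Definition 2.1.** Fix $\kappa\in(0,1]$. A point $x$ is *stationary* if

$$\|\nabla f(x)\|\le(1+\kappa)\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-(1+\kappa)\sqrt\epsilon.$$

We write $T$ for the index of the first stationary iterate.

In [4] the gradient may be small at either $x_k$ or $x_{k+1}$. Our upper bounds therefore apply to that notion too, and our lower bounds change by at most one iteration.

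## 3 Lower bounds on the batch size

The example rests on two facts about batches. The leftmost eigenvector can reveal the support of a batch, and a second batch is likely to contain many indices outside that support. We then build components that exploit both facts repeatedly.

### 3.1 Eigenvectors that identify their batch

**Lemma 3.1.** Let $b\le N$, $q=\lceil8\ln(17bN)\rceil$, $m=qb+1$ and $\nu>0$. There are symmetric $m\times m$ matrices $Q_1,\dots,Q_N$ with $0\preceq Q_i\preceq I$, and unit vectors $v_S\in\mathbb R^m$ indexed by the possible supports $S$, with the following properties.

1. For every batch with support $S$, the smallest eigenvalue of $\frac1b\sum_lQ_{i_l}$ is simple. Its unit eigenvectors are within $\nu/4$ of $v_S$ or $-v_S$.
2. Call $S$ *isolated* if $|v_S^\top v_{S'}|\le1/2$ for all $S'\ne S$. The support of a random batch is isolated with probability at least $7/8$.

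The idea is that each sampled index imposes $q$ random linear equations on the eigenvector. Replacing $k$ indices moves the solution to a random position in a space of dimension $qk+1$. This is enough to pay for a union bound over the replacements.

**Lemma 3.2.** Let $N\ge\max\{b,5120\}$, and take two independent batches. Let $\omega$ be the fraction of the entries of the second that lie in the support of the first. Then $\mathbb P(\omega>7/8)\le1/8$.

Both lemmas are proved in the appendix.

### 3.2 A function that the line search climbs

We first work with the tolerance $\epsilon=1/16$, and rescale afterwards. Set

$$\nu=\tfrac15\min\{\theta,1-\theta\},\qquad a=2+2\eta,$$

and fix $\delta\in(0,\nu/4]$. Take $Q_i$ and $v_S$ from Lemma 3.1. Write $x=(y,z)\in\mathbb R^m\times\mathbb R$ and $\Pi(x)=(\|y\|,z)$.

Let $J\ge2$ be an integer or $\infty$. The points $o_j=(0,j)\in\mathbb R^{m+1}$ are the *rungs* of a ladder. We place the following nodes in the plane.

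| Node $P$ | Position | Range | Height $h_P$ | Target $t_P$ |
|---|---|---|---|---|
| $O_j$ | $(0,j)$ | $0\le j<J$ | $3ja$ | none |
| $A_j$ | $(1,j)$ | $1\le j<J$ | $(3j+39)a$ | $o_{j+1}$ |
| $B_j$ | $(\theta,j)$ | $1\le j<J$ | $(3j-2)a$ | $o_{j-1}$ |
| $D_j$ | $(1-\theta,j+\theta)$ | $1\le j<J$ | $(3j-2)a$ | $o_{j-1}$ |
| $O_J$ | $(0,J)$ | if $J<\infty$ | $3Ja$ | $o_{J-1}$ |

Distinct nodes are at distance at least $5\nu$. With $\psi(t)=3t-t^3/6$, attach to the nodes the functions

$$\begin{aligned}\varphi_{O_j}(x)&=3ja+(z-j)-\tfrac12\|y\|^2&&\text{for }0\le j<J,\\ \varphi_P(x)&=h_P+\psi(\|x-t_P\|)-\psi(\|P-\Pi(t_P)\|)&&\text{if }P\text{ has a target.}\end{aligned}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define cutoffs and *wells* by

$$\chi_P(x)=\chi\Big(\frac{\|\Pi(x)-P\|^2}{\nu^2}\Big),\qquad W_{S,j}(x)=\sum_{\pm}\chi\Big(\frac{\|x-(\pm v_S,j)\|^2}{\nu^2}\Big),$$

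for isolated $S$ and $1\le j<J$. Let $\ell:\mathbb R\to[-2,J+2]$ be smooth, with $\ell(z)=z$ on $[-1,J+1]$ and with its first three derivatives bounded by an absolute constant. The components are

$$\begin{aligned}F_i(x)={}&3a\ell(z)+\sum_P\chi_P(x)\big(\varphi_P(x)-3a\ell(z)\big)\\&+\frac\delta2\sum_{0\le j<J}\chi_{O_j}(x)\,y^\top Q_iy\;-\;40a\sum_{1\le j<J}\ \sum_{\substack{S\text{ isolated}\\ i\in S}}W_{S,j}(x),\end{aligned}\tag{3}$$

and $F$ is their average.

**Lemma 3.3.** There is $L_0\ge1$, depending only on $\theta$ and $\eta$, that bounds $|F_i(x)-3a\ell(z)|$ and the derivatives of $F_i$ of orders one to three.

**Proof.** The cutoffs $\chi_P$ have disjoint supports because $4\nu<5\nu$. By isolation, the centers of the wells are at distance at least $1>4\nu$ from one another. So at each point, every sum in (3) has at most one nonzero term.

If $P$ is on the axis, then $\|\Pi(x)-P\|^2$ is a quadratic function of $x$. Otherwise $\|y\|\ge3\nu$ on the support of $\chi_P$. If $P$ has a target, then $\|x-t_P\|\in[1/2,3]$ on that support. Away from the origin, the first three derivatives of the Euclidean norm have bounds that do not depend on the dimension.

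Finally, $\varphi_P-3a\ell$ is bounded on the support of $\chi_P$ uniformly in $P$, and $\|Q_i\|\le1$. The chain and product rules give the claim. ∎

**Lemma 3.4.** Let $N\ge\max\{b,5120\}$, and apply Algorithm 1 to (3) with $\epsilon=1/16$.

1. From $o_j$ with $1\le j<J$, the next rung visited is $o_{j+1}$ or $o_{j-1}$, and it is reached within three iterations. Conditionally on the past, it is $o_{j+1}$ with probability at least $3/4$.
2. From $o_J$, the next iterate is $o_{J-1}$.
3. At all these iterates, $\|\nabla F\|\ge1$ and $\lambda_{\min}(\nabla^2F)\le-3/4$. For every batch, the sampled gradient is exact, the sampled Hessian has error at most $\delta$, and its smallest eigenvalue is simple.

**Proof.** Say that $x$ is *at* a node $P$ with a target if $\|\Pi(x)-P\|\le\nu/2$, if $t:=\|x-t_P\|\in[1,2]$, and if every well is constant near $x$. Near such a point, each $F_i$ equals $\varphi_P$ plus a constant. With $e=(x-t_P)/t$,

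$$\nabla F_i(x)=\psi'(t)e,\qquad\nabla^2F_i(x)=-t\,ee^\top+\frac{\psi'(t)}t(I-ee^\top),\qquad 1\le\psi'(t)\le\tfrac52.$$

Thus part 3 holds at $x$, and the algorithm chooses $d=-te=t_P-x$ for every batch. We also have $|\varphi_P(x)-h_P|\le1$.

Define the *nominal value* of a model at such a point as $h_P$ plus the batch average of the last term in (3). At a rung $o_j$, the nominal value is the exact value $3ja$. All trial steps below have length at most $2$, so (2) demands a decrease of at most $2\eta$. Hence a trial step is accepted whenever the nominal value drops by $a$ or more. This proves part 2.

Now let the iterate be $o_j$ with $j<J$, and let the batch have support $S$ and average matrix $\bar Q$. Then

$$g=(0,1),\qquad H=\operatorname{diag}(-I+\delta\bar Q,\,0),$$

so part 3 holds here too. The direction is $d=(d_y,0)$, where $1-\delta\le\|d_y\|\le1$ and $d_y$ is within $\nu/2$ of $v_S$ or $-v_S$.

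For $j\ge1$, the point $o_j+d$ is at $A_j$. Indeed, it lies in the flat part of $W_{S,j}$ if $S$ is isolated. It lies outside all other wells, whose centers are at distance at least $1$ from $(\pm v_S,j)$. There are two cases.

*The support $S$ is not isolated.* The nominal value at $o_j+d$ is $(3j+39)a$, so this point is rejected. The second trial point $o_j+\theta d$ is at $B_j$. It has nominal value $(3j-2)a$ and is accepted. The following iteration tries $o_{j-1}$, whose value is $(3j-3)a$, and accepts it.

*The support $S$ is isolated.* Every sampled component has the well $W_{S,j}$. The nominal value at $x'=o_j+d$ is therefore $(3j-1)a$, and $x'$ is accepted.

Let $\omega$ be the fraction of the next batch that lies in $S$. For that batch, the nominal value at $x'$ is

$$(3j+39-40\omega)a\ \ge\ (3j-1)a.$$

The first trial point is $o_{j+1}$, with value $(3j+3)a$. It is accepted if $\omega\le7/8$. If it is rejected, the second trial point is $((1-\theta)d_y,\,j+\theta)$. This point is at $D_j$, since its squared distance to $o_{j-1}$ lies between $1$ and $2+2\theta^2$. Its nominal value is $(3j-2)a$, so it is accepted, and the following iteration moves to $o_{j-1}$.

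The method therefore goes up whenever $S$ is isolated and $\omega\le7/8$. By Lemmas 3.1 and 3.2, this has probability at least $3/4$. ∎

**Theorem 3.1.** For every $\theta\in(0,1)$ and $\eta>0$ there are $L_0,\epsilon_0,c>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\delta>0$, $b\ge1$, $N\ge\max\{b,5120\}$, and

$$n\ge b\,\lceil8\ln(17bN)\rceil+2.\tag{4}$$

Consider the conditions

$$\|\nabla f(x_k)\|\ge16\epsilon,\quad\lambda_{\min}(\nabla^2f(x_k))\le-3\sqrt\epsilon,\quad g_k=\nabla f(x_k),\quad\|H_k-\nabla^2f(x_k)\|\le\delta.\tag{5}$$

**(a)** There is a normalized instance with $L_H=L_0$ on which, with probability at least $0.99$, Algorithm 1 satisfies (5) for all $k\le\exp(c\epsilon^{-3/2})$.

**(b)** There is an instance with $f_i\ge0$, $U=1$ and $L_H=L_0$ on which, with probability at least $0.99$, (5) holds for all $k$ and $f(x_k)\to+\infty$.

In both cases $\lambda_k$ is a simple eigenvalue at these iterations, and the conclusion holds however ties in the sign of $u_k$ are broken.

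**Proof.** We may assume $\delta\le\nu/4$. Let $\gamma=4\sqrt\epsilon$ and

$$f_i(x)=\gamma^3\big(F_i(x/\gamma)+L_0+6a\big).$$

Any coordinates beyond the first $m+1$ are left unused. Gradients scale by $\gamma^2$, Hessians and steps by $\gamma$, and both sides of (2) by $\gamma^3$. The run is thus a rescaled copy of the run in Lemma 3.4, and (5) holds until the method reaches $\gamma o_0$.

By Lemma 3.3, the Hessians are $L_0$-Lipschitz, and $U=1$ is valid once $\gamma L_0\le1$. Moreover,

$$0\le f_i\le\gamma^3\big(3a(J+4)+2L_0\big).$$

Let $Y_t$ be the index of the $t$-th rung visited. While $1\le Y_t<J$, the process $3^{-Y_t}$ is a supermartingale, because $\frac34\cdot\frac13+\frac14\cdot3=1$. Starting from rung $j$, the probability of reaching rung $0$ before rung $J$ is therefore at most $3^{-j}$.

For (a), take the largest $J$ for which the above bound on $f_i$ is at most $1$, and start at $\gamma o_J$. For small $\epsilon$ we have $J\ge15$ and $2^J\ge\exp(c\epsilon^{-3/2})$. Each departure from the top reaches the bottom before returning with probability at most $3^{1-J}$. So the bottom is reached within $2^J$ iterations with probability at most $2^J3^{1-J}<0.01$.

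For (b), take $J=\infty$ and start at $\gamma o_5$. The bottom is ever reached with probability at most $3^{-5}<0.01$. Until then, $Y_t$ dominates a random walk with upward probability $3/4$. Hence $Y_t\to\infty$ almost surely on the complementary event, and Lemma 3.3 gives $f(x_k)\to\infty$. ∎

Three comments are in order.

First, the theorem does not need a small data set. Repeating every component equally often makes $N$ arbitrarily large and leaves the law of the run unchanged.

Second, the failure is invisible within the batch. Near the misleading trial point, all $b$ sampled components coincide. They all report the same decrease, so the sample variance of that decrease is zero.

Third, the example shows that [4, Theorem 4.4] is incorrect as stated, reading its sampling fraction as $b/N$, as its proof does. On normalized instances, its conditions hold for $b=N$ draws with replacement once $N$ is large in terms of $\epsilon$. Its conclusion is an $O(\epsilon^{-3/2})$ bound on the expected number of iterations, which part (a) contradicts. The proof in [4] checks the accuracy of the model at $x_k$, but not at the trial point, which depends on the batch. Our example does not contradict [4, Theorem 4.3], where accuracy at the trial point is an assumption.

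### 3.3 Dependence on the tolerance

The next example shows that gradient noise slows the method down even in the plane.

**Proposition 3.1.** For $n\ge2$ and all sufficiently small $\epsilon$, there is a normalized instance with $L_H=1$ on which Algorithm 1 satisfies, for all $b$, $\theta$ and $\eta$,

$$\mathbb E[T]\ge\frac{1}{768\,\epsilon^2\,b^{1/4}}.$$

**Proof.** Partition $[-1,1]^2$ into equal squares of side at most $\epsilon$, with centers $(\xi_i,\xi_i')$. Fix a smooth $\ell:\mathbb R\to[-2,2]$ with bounded first three derivatives and $\ell(t)=t$ on $[-1,1]$. Using two scalar coordinates $(y,z)$, start from the origin and set

$$f_i(y,z)=\tfrac12+\tfrac18(\xi_i\sin y+\xi_i'\cos y)+\tfrac18\ell(24\epsilon z).$$

In the strip $|z|\le1/(24\epsilon)$ we have $f=\frac12+3\epsilon z$, so no point of the strip is stationary.

In the strip, every sampled Hessian vanishes outside its $(y,y)$ entry. A curvature step therefore leaves $z$ unchanged. Any other step is regularized, and it changes $z$ by at most $3\epsilon/\sqrt{|g_y|+\epsilon}$, where $g_y$ is the $y$-component of the sampled gradient.

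Couple each sampled center with a uniform point of its square. Then $|g_y-Z/8|\le\epsilon$, where $Z$ is log-concave with variance $1/(3b)$. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation [16, Lemma 5.5]. This gives $\mathbb E|Z|^{-1/2}\le2\sqrt2\,(3b)^{1/4}$. Conditionally on the past, we obtain

$$\mathbb E|z_{k+1}-z_k|\le3\sqrt8\,\epsilon\,\mathbb E|Z|^{-1/2}\le32\,\epsilon\,b^{1/4}.$$

Let $T'\le T$ be the exit time from the strip. Summing over $k<T'$ gives $1/(24\epsilon)\le32\epsilon b^{1/4}\,\mathbb E[T']$. ∎

## 4 Complexity analysis for sufficient batch sizes

We now show that these two obstacles account for the batch size, up to a logarithm. The analysis covers a wider class of curvature steps.

**Definition 4.1.** A rule for Step 2 is *admissible* if it returns a unit vector with

$$u_k^\top g_k\le0\quad\text{and}\quad\|H_ku_k-\lambda_ku_k\|\le|\lambda_k|/2.\tag{6}$$

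The *randomized rule* sets $\beta=2\epsilon^{-1/2}\ln(n/\epsilon)$ and draws standard Gaussian vectors $\xi$ until $e^{-\beta H_k}\xi/\|e^{-\beta H_k}\xi\|$ satisfies the second inequality in (6). It then chooses the sign so that the first inequality holds.

Every exact eigenvector rule is admissible. The randomized rule uses no Lipschitz constant, but it still uses $\lambda_k$.

### 4.1 Estimates for one iteration

Assumption 2.1 holds throughout this section, and $\epsilon\le1/16$. Constants written $C$ or $c$ depend only on $U,L_H,\theta,\eta,\kappa$. Those written $C_\zeta$ may also depend on a parameter $\zeta$.

We drop the index $k$ and write $s=\alpha d$, $r=\|s\|$, and

$$e_g=\|g-\nabla f(x)\|,\quad e_H=\|H-\nabla^2f(x)\|,\quad w=\sqrt{e_g}+e_H,\quad\sigma(x)=\|\nabla f(x)\|^{1/2}.$$

The four lemmas below are proved in the appendix. The first follows the arguments of [18].

**Lemma 4.1.** Let $\underline\alpha=\min\{1,3\theta/(2L_H+2\eta)\}$. For an admissible rule, the line search terminates and $r\le U$. A curvature step satisfies $\underline\alpha|\lambda|\le r\le|\lambda|$. A Newton-type step satisfies $\|d\|\le\|g\|^{1/2}$, and either $\alpha=1$ or $r\ge\underline\alpha\|g\|^{1/2}$.

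A regularized Newton step can be much shorter than $\sqrt\epsilon$, so (2) alone does not guarantee enough progress. As in [11, 24], we use the fact that short steps reduce the gradient. We express this through the potential $\epsilon\sigma$.

**Lemma 4.2.** There is a constant $C_1$ such that, for every admissible rule, every batch and every nonstationary $x$,

$$\epsilon\big(\sigma(x+s)-\sigma(x)\big)\le-\tfrac12\epsilon^{3/2}+C_1(r^3+w^3).$$

Let $R(s)$ be the remainder of the second-order Taylor expansion of $f-\hat f$ at $x$. This is the quantity that the wells make large in Section 3. The Lipschitz condition gives

$$|R(s)|\le\tfrac13L_H\|s\|^3,\qquad\|\nabla R(s)\|\le L_H\|s\|^2.\tag{7}$$

**Lemma 4.3.** Let $\zeta\in(0,1)$, and let $\mathcal V$ be a subspace of dimension at most $v$, chosen independently of the batch. If $b\ge C_\zeta(v+\ln(1/\epsilon))$, then with probability at least $1-\zeta\epsilon^{3/2}$,

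$$|R(s')|\le\zeta\big(\|s'\|^3+\epsilon^{3/2}\big)\quad\text{for all }s'\in\mathcal V\text{ with }\|s'\|\le U.$$

The last lemma says that the randomized direction is stable without any eigenvalue gap.

**Lemma 4.4.** Let $H,\bar H$ be symmetric, $\lambda=\lambda_{\min}(H)$, and $\xi$ standard Gaussian. Let $u$ and $\bar u$ be the normalizations of $e^{-\beta H}\xi$ and $e^{-\beta\bar H}\xi$. Then

$$\mathbb P\big(\|Hu-\lambda u\|>\sqrt\epsilon/2\big)\le2\sqrt\epsilon,\qquad\mathbb E\min\{1,\|u-\bar u\|\}\le5\sqrt{\beta\|H-\bar H\|}.$$

In particular, the randomized rule terminates almost surely and is admissible.

### 4.2 Expected iteration complexity

**Theorem 4.1.** Let Assumption 2.1 hold. There are $C,K_0,\epsilon_1>0$, depending only on $U,L_H,\theta,\eta,\kappa$, such that for $\epsilon\le\epsilon_1$,

$$\mathbb E[T]\le K_0\big(1+f(x_0)-f_{\rm low}\big)\epsilon^{-3/2}$$

in each of the following cases:

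**(a)** the rule is admissible and $b\ge C(\epsilon^{-2}+n)$;

**(b)** the rule is the randomized rule and $b\ge C(\epsilon^{-2}+\epsilon^{-1}\ln^3n)$.

**Proof.** Condition on the past at a nonstationary iterate $x$. Let $\zeta\le\min\{1/2,\eta/72\}$ be a constant, to be fixed at the end. The constant in the batch size will be chosen after $\zeta$.

*Errors at the iterate.* We have $\mathbb E[e_g^2]\le U^2/b$. The matrix Hoeffding inequality [21, Theorem 1.3] gives

$$\mathbb P(e_H\ge t)\le2n\exp\big(-bt^2/(32U^2)\big).\tag{8}$$

It follows that $\mathbb E[w^3]\le\zeta\epsilon^{3/2}$ when $b\ge C_\zeta(\epsilon^{-2}+\epsilon^{-1}\ln(2n))$. Both batch sizes meet this condition; in case (a), use $2\epsilon^{-1}\ln(2n)\le\epsilon^{-2}+\ln^2(2n)$.

*Error at the trial point.* We claim that

$$\mathbb E[R(s)]\le\frac\eta{24}\mathbb E[r^3]+C\zeta\epsilon^{3/2}.\tag{9}$$

In case (a), apply Lemma 4.3 with $\mathcal V=\mathbb R^n$. On its exceptional event, use $|R(s)|\le L_HU^3$.

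In case (b), imagine that the first Gaussian vector $\xi$ is drawn before the batch. Put $\bar g=\nabla f(x)$ and $\bar H=\nabla^2f(x)$, and define

$$\mathcal V=\operatorname{span}\Big\{e^{-\beta\bar H}\xi,\ \ \bar H^\dagger\bar g,\ \ \big(\bar H+(\sigma(x)+\sqrt\epsilon)I\big)^\dagger\bar g\Big\},$$

where $\dagger$ denotes the pseudoinverse. Let $s'$ be the orthogonal projection of $s$ onto $\mathcal V$. By (7),

$$R(s)\le R(s')+L_Hr^2\operatorname{dist}(s,\mathcal V).$$

Lemma 4.3 with $v=3$ gives $\mathbb E[R(s')]\le\frac\eta{72}\mathbb E[r^3]+C\zeta\epsilon^{3/2}$. It remains to bound the distance term for each type of step.

For a Newton-type step, we show that $\operatorname{dist}(s,\mathcal V)\le3w$. If $w\ge\|g\|^{1/2}/2$, this follows from $\|d\|\le\|g\|^{1/2}$. Otherwise let $A=H+\mu I\succeq\|g\|^{1/2}I$. Set $\bar A=\bar H$ if $\mu=0$, and $\bar A=\bar H+(\sigma(x)+\sqrt\epsilon)I$ if $\mu>0$. Then $\|\bar A-A\|\le w$, so $\bar A\succeq\frac12\|g\|^{1/2}I$ and $\bar d=-\bar A^{-1}\bar g$ belongs to $\mathcal V$. The identity $\bar A(d-\bar d)=(\bar A-A)d+\bar g-g$ gives

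$$\|d-\bar d\|\le\frac{2\,(w\|g\|^{1/2}+w^2)}{\|g\|^{1/2}}\le3w.$$

By Young's inequality, the distance term is then at most $\frac\eta{72}r^3+Cw^3$.

For a curvature step, condition on the batch and write $\mathbb E_\xi$ for the expectation over the Gaussian draws. By Lemma 4.4, the first draw is kept with probability at least $1-2\sqrt\epsilon$, and

$$\mathbb E_\xi\operatorname{dist}(u,\mathcal V)\le2\sqrt\epsilon+5\sqrt{\beta e_H}.$$

Since $\underline\alpha|\lambda|\le r\le|\lambda|$ for every draw,

$$\mathbb E_\xi\big[L_Hr^2\operatorname{dist}(s,\mathcal V)\big]\le L_H\underline\alpha^{-3}\big(2\sqrt\epsilon+5\sqrt{\beta e_H}\big)\,\mathbb E_\xi[r^3].$$

For small enough constants $\epsilon_1$ and $c$, the right side is at most $\frac\eta{72}\mathbb E_\xi[r^3]$ whenever $\beta e_H\le c$. By (8), the event $\beta e_H>c$ has probability at most $\zeta\epsilon^{3/2}$ once $b\ge C_\zeta\epsilon^{-1}\ln^3(n/\epsilon)$. The batch size in (b) ensures this. On that event the distance term is at most $L_HU^3$. This proves (9).

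*Decrease of a potential.* The test (2) and Young's inequality give

$$f(x+s)-f(x)\le-\frac\eta6r^3+e_gr+\frac12e_Hr^2+R(s)\le-\frac\eta8r^3+Cw^3+R(s).$$

With (9), we obtain

$$\mathbb E[f(x+s)-f(x)]\le-\frac\eta{12}\mathbb E[r^3]+C\zeta\epsilon^{3/2}.$$

Let $c_1=\eta/(12C_1)$ and $\Phi=f+c_1\epsilon\sigma$. Lemma 4.2 yields

$$\mathbb E[\Phi(x+s)-\Phi(x)]\le-\tfrac12c_1\epsilon^{3/2}+C\zeta\epsilon^{3/2}\le-\tfrac14c_1\epsilon^{3/2},$$

where we now fix $\zeta$ small enough.

The event $\{T>k\}$ is determined before batch $k$ is drawn, and $\Phi\ge f_{\rm low}$. Summing over the iterations gives

$$\tfrac14c_1\epsilon^{3/2}\,\mathbb E[T]\le f(x_0)-f_{\rm low}+c_1\epsilon\sqrt U,$$

which is the stated bound. ∎

### 4.3 The batch size of ALAS and comparison with earlier bounds

**Corollary 4.1.** Fix $\theta$, $\eta$, $\kappa$, a constant $L_H\ge L_0(\theta,\eta)$, and $K\ge2K_0$. Let $b^*(\epsilon,n)$ be the smallest batch size for which Algorithm 1 satisfies $\mathbb E[T]\le K\epsilon^{-3/2}$ on every normalized instance in $\mathbb R^n$ with constant $L_H$. For $n\ge2$ and all sufficiently small $\epsilon$,

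$$c\Big(\epsilon^{-2}+\frac n{\ln n}\Big)\le b^*(\epsilon,n)\le C\big(\epsilon^{-2}+n\big).$$

The constants and the threshold on $\epsilon$ depend only on the fixed parameters.

**Proof.** The upper bound is Theorem 4.1(a). Proposition 3.1 gives $b^*\ge(768K)^{-4}\epsilon^{-2}$. For small $\epsilon$, Theorem 3.1(a) shows that (4) must fail for $b=b^*$ and $N=\max\{b^*,5120\}$. Thus $n\le Cb^*\ln(b^*+1)$, which implies $b^*\ge cn/\ln n$. ∎

The logarithmic gap disappears if the guarantee must cover every way of choosing within a multiple eigenspace, including choices that depend on the batch. Take $N=\max\{b,5120\}$, $m=12N$ and $Q_i=0$. By the bound (10) in the appendix, there are $2^N$ unit vectors $v_S\in\mathbb R^m$ with pairwise inner products at most $1/2$ in absolute value, since $4^Ne^{-m/8}<1$. All of them are leftmost eigenvectors at the rungs below the top. The proof of Theorem 3.1 applies to the rule that returns $(v_S,0)$. Hence the order $\epsilon^{-2}+n$ in Theorem 4.1(a) is exact for that class of rules.

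Some lower bound on $L_H$ is necessary in Theorem 3.1. If $\eta\ge8L_H$, then (9) follows directly from (7), and batches of order $\epsilon^{-2}+\epsilon^{-1}\ln(2n)$ suffice. The linear dependence on $n$ thus arises when $\eta$ has not been tuned to the Lipschitz constant, which is the situation that a line search is meant to handle.

Theorem 4.1 removes both the term $\epsilon^{-3}$ and the dependence on $N$ from the requirements of [4]. The reason is that only the remainder $R$ must be controlled at the trial point, rather than the function value itself. With the randomized rule, the batch size matches, up to logarithms, the sizes used with exact function values [23] or known constants [20]. For $n\le\epsilon^{-2}$, ALAS draws $O(\epsilon^{-7/2})$ indices in expectation. We do not claim that this total is optimal among all methods, as variance reduction achieves a lower order [2].

## 5 Conclusion

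Accurate gradients and Hessians are not enough to make a subsampled second-order line search reliable. An exact eigenvector can carry enough information about its batch to defeat a test performed on that batch. For ALAS, with Hessian Lipschitz constants above a fixed threshold, the worst-case batch size is therefore nearly linear in the dimension. A randomized approximation of the eigenvector reduces this dependence to a power of $\ln n$.

Two questions remain. We do not know whether the factor $\ln n$ can be removed from the lower bound when the leftmost eigenvalue is simple. Also, exact trust-region and cubic steps follow the same eigenvector when the sampled gradient vanishes. Lemma 3.1 may therefore yield similar examples for those methods, but we have not proved this.

## Appendix A. Supplementary proofs

### A.1 Proof of Lemma 3.1

We use the spherical cap bound [3, Lemma 2.2]. If $u$ is uniform on the unit sphere of a $p$-dimensional space and $v$ is a fixed unit vector of that space, then

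$$\mathbb P(|u^\top v|>1/2)\le2e^{-p/8}.\tag{10}$$

Let $G_1,\dots,G_{N+b}$ be independent standard Gaussian $q\times m$ matrices. Pad each support $S$ to a set of size $b$ by putting

$$\bar S=S\cup\{N+1,\dots,N+b-|S|\}.$$

The map $S\mapsto\bar S$ is injective. Almost surely, $\bigcap_{i\in\bar S}\ker G_i$ is a line. Let $v_S$ be a unit vector on it.

*Isolation.* Fix $S\ne S'$, let $k=|\bar S\setminus\bar S'|\ge1$, and condition on $(G_i)_{i\in\bar S}$. The space $\mathcal K=\bigcap_{i\in\bar S\cap\bar S'}\ker G_i$ has dimension $qk+1$ and contains $v_S$. The line $\mathbb Rv_{S'}$ is cut out of $\mathcal K$ by $qk$ new Gaussian equations, so it is uniformly distributed in $\mathcal K$.

For a given $S$ and $k$, there are at most $\binom bk\binom Nk\le(bN)^k$ choices of $S'$. By (10),

$$\mathbb P(S\text{ is not isolated})\le2\sum_{k\ge1}\big(bNe^{-q/8}\big)^k\le2\sum_{k\ge1}17^{-k}=\frac18.$$

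Averaging over the batch shows that some realization of the matrices satisfies property 2 and has all the kernels above one-dimensional. Fix such a realization.

*The eigenvector.* For $\tau\in(0,1)$, set

$$Q_i=G_i^\top G_i+\sum_{l=1}^b\tau^l\,G_{N+l}^\top G_{N+l}.$$

Let $\mu_0>0$ be the smallest nonzero eigenvalue of $\sum_{i\in\bar S}G_i^\top G_i$, minimized over all $S$. Let $\Gamma=\sum_{l=1}^b\|G_{N+l}\|^2$.

Consider a batch with support $S$ and average matrix $\bar Q$, and put $t=b-|S|$. Each index of $S$ has weight at least $1/b$ in the average. Also, $v_S$ is annihilated by $G_i$ for every $i\in\bar S$. Therefore

$$\bar Q\succeq\frac{\tau^t\mu_0}{b}\big(I-v_Sv_S^\top\big),\qquad v_S^\top\bar Qv_S\le\tau^{t+1}\Gamma.$$

Every unit eigenvector $u$ for the smallest eigenvalue has $u^\top\bar Qu\le v_S^\top\bar Qv_S$. It follows that

$$1-(u^\top v_S)^2\le\tau b\Gamma/\mu_0.$$

For small $\tau$, this places $u$ within $\nu/4$ of $\pm v_S$, for all batches at once. It also shows that the eigenspace contains no unit vector orthogonal to $v_S$, so the eigenvalue is simple. Dividing all the $Q_i$ by $\max_i\|Q_i\|$ completes the proof. ∎

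### A.2 Proof of Lemma 3.2

We have $\mathbb E\omega=1-(1-1/N)^b\le\min\{b/N,3/4\}$. If $b\le512$, then $\mathbb E\omega\le1/10$, and Markov's inequality gives the result.

Otherwise, let $S$ be the support of the first batch. Changing one draw changes $|S|$ by at most one, so $\operatorname{Var}|S|\le b/2$ by the Efron–Stein inequality [5]. Conditioning on $S$ gives

$$\operatorname{Var}\omega\le\frac1{4b}+\frac b{2N^2}\le\frac1b.$$

Chebyshev's inequality yields $\mathbb P(\omega>7/8)\le64/b\le1/8$. ∎

### A.3 Proof of Lemma 4.1

For a curvature step, (6) gives $u^\top Hu\le\lambda/2$. Hence

$$\hat f(x+\alpha d)-\hat f(x)\le-\tfrac14\alpha^2|\lambda|^3+\tfrac16L_H\alpha^3|\lambda|^3.$$

So (2) holds whenever $\alpha\le3/(2L_H+2\eta)$, and the accepted value is at least $\underline\alpha$.

For a Newton-type step, the case $g=0$ is trivial. Otherwise $A=H+\mu I\succeq\|g\|^{1/2}I$, which gives $\|d\|\le\|g\|^{1/2}$. We have $g^\top d=-d^\top Ad$ and $H\preceq A$. Thus, for $\alpha\le1$,

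$$\hat f(x+\alpha d)-\hat f(x)\le-\tfrac12\|g\|^{1/2}\alpha^2\|d\|^2+\tfrac16L_H\alpha^3\|d\|^3.$$

So (2) holds whenever $\alpha\|d\|\le3\|g\|^{1/2}/(L_H+\eta)$. If the accepted $\alpha$ is less than one, then $\alpha/\theta$ violates this bound, and $r\ge\underline\alpha\|g\|^{1/2}$.

In both cases, $r\le\max\{U,\sqrt U\}=U$. ∎

### A.4 Proof of Lemma 4.2

Taylor's formula gives $\|\nabla f(x+s)\|\le\|g+Hs\|+e_g+e_Hr+L_Hr^2/2$. Therefore

$$\sigma(x+s)\le\|g+Hs\|^{1/2}+C(r+w),\qquad\|g\|^{1/2}\le\sigma(x)+w.\tag{11}$$

For a curvature step, (6) and Lemma 4.1 give $\|Hs\|\le\frac32|\lambda|r\le Cr^2$. For a Newton-type step, $g+Hs=(1-\alpha)g-\mu s$, whose norm is at most $(\|g\|^{1/2}+\sqrt\epsilon+r)^2$. In both cases,

$$\sigma(x+s)\le\sigma(x)+C(r+w+\sqrt\epsilon).$$

For any fixed $c_0>0$, this proves the lemma when $r+w>c_0\sqrt\epsilon$, because then $\epsilon(r+w+\sqrt\epsilon)\le C(r^3+w^3)$.

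Now suppose that $r+w\le c_0\sqrt\epsilon$, with $c_0<\min\{\underline\alpha,\kappa\}$. Lemma 4.1 rules out a curvature step. So $\lambda\ge-\sqrt\epsilon$, and $\lambda_{\min}(\nabla^2f(x))\ge-(1+\kappa)\sqrt\epsilon$.

As $x$ is not stationary, we must have $\|\nabla f(x)\|>(1+\kappa)\epsilon$. Hence $\|g\|>\epsilon$, and Lemma 4.1 forces $\alpha=1$. It follows that

$$\|g+Hs\|=\mu r\le2c_0\|g\|\le8c_0\,\sigma(x)^2.$$

Since $\sigma(x)>\sqrt\epsilon$, (11) gives $\sigma(x+s)\le(\sqrt{8c_0}+Cc_0)\sigma(x)$. For small $c_0$, this is at most $\sigma(x)/2\le\sigma(x)-\sqrt\epsilon/2$. ∎

### A.5 Proof of Lemma 4.3

By (7), the claim always holds when $\|s'\|\le t_0:=(\zeta/L_H)^{1/3}\sqrt\epsilon$. There are at most $C_\zeta\ln(1/\epsilon)$ radii of the form $t=U2^{-j}$, $j\ge0$, with $t\ge t_0$.

For each such $t$, cover the ball of radius $t$ in $\mathcal V$ by a net of mesh $\zeta t/(16L_H)$ with at most $(48L_H/\zeta)^v$ points. At a fixed point $s'$ of the net, $R(s')$ is a centered average of $b$ independent Taylor remainders. Before centering, each has absolute value at most $L_Ht^3/6$. Hoeffding's inequality [5] gives

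$$\mathbb P\big(|R(s')|>\zeta t^3/16\big)\le2\exp(-c\zeta^2b).$$

For the stated batch size, a union bound shows that none of these events occurs, with probability at least $1-\zeta\epsilon^{3/2}$. The gradient bound in (7) then gives $|R|\le\zeta t^3/8$ on each ball. This is at most $\zeta\|s'\|^3$ when $t/2\le\|s'\|\le t$. ∎

### A.6 Proof of Lemma 4.4

*Residual.* In this proof, let $\lambda=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $p_i$, and let $\xi_i=p_i^\top\xi$. Put $\rho=\|Hu-\lambda u\|$. Then $\rho^2=\sum_i\pi_i(\lambda_i-\lambda)^2$, where the probability weights $\pi_i$ are proportional to $e^{-2\beta\lambda_i}\xi_i^2$.

The function $t\mapsto\cosh(2\beta\sqrt t)$ is convex on $[0,\infty)$. Jensen's inequality gives

$$\tfrac12e^{2\beta\rho}\le\cosh(2\beta\rho)\le\sum_i\pi_ie^{2\beta(\lambda_i-\lambda)}\le\frac{\|\xi\|^2}{\xi_1^2}.$$

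With probability at least $1-2\sqrt\epsilon$, both $|\xi_1|\ge\sqrt\epsilon$ and $\|\xi\|^2\le n/\sqrt\epsilon$. In that case $e^{2\beta\rho}\le2n\epsilon^{-3/2}\le(n/\epsilon)^2$, so $\rho\le\sqrt\epsilon/2$.

*Stability.* Let $E=e^{-\beta H}$, $\bar E=e^{-\beta\bar H}$ and $\Delta=H-\bar H$. By symmetry, assume $\|E\|_F\ge\|\bar E\|_F$. Let $(\bar\lambda_j,\bar p_j)$ be the eigenpairs of $\bar H$. The mean value theorem and the identity $(\lambda_i-\bar\lambda_j)p_i^\top\bar p_j=p_i^\top\Delta\bar p_j$ give

$$\begin{aligned}\|E-\bar E\|_F^2&=\sum_{i,j}\big(e^{-\beta\lambda_i}-e^{-\beta\bar\lambda_j}\big)^2(p_i^\top\bar p_j)^2\\&\le\beta^2\sum_{i,j}\big(e^{-2\beta\lambda_i}+e^{-2\beta\bar\lambda_j}\big)(p_i^\top\Delta\bar p_j)^2\ \le\ 2\beta^2\|\Delta\|^2\|E\|_F^2.\end{aligned}$$

Next, write $X=\|E\xi\|^2/\|E\|_F^2=\sum_ia_i\xi_i^2$, where $a_i\ge0$ and $\sum_ia_i=1$. For $t>0$,

$$\mathbb P(X\le t^2)\le e^{1/2}\,\mathbb Ee^{-X/(2t^2)}=e^{1/2}\prod_i(1+a_i/t^2)^{-1/2}\le2t.$$

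Since $\|u-\bar u\|\le2\|(E-\bar E)\xi\|/\|E\xi\|$, we obtain

$$\mathbb E\min\{1,\|u-\bar u\|\}\le2t+\frac{2\sqrt2\,\beta\|\Delta\|}{t}.$$

The case $\Delta=0$ is trivial. Otherwise, take $t=\sqrt{\beta\|\Delta\|}$. ∎
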